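# A one-dimensional proof of max–min separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagirov proved that two finite sets in $\mathbb{R}^n$ can be strictly separated by a max–min of affine functions exactly when they are disjoint. We prove this from a single linear function and the identity $-|s|=\min\{s,-s\}$, without convexity or a separation theorem. For sets of $m$ and $p$ points, the proof gives unit margins with $2p$ parallel hyperplanes, where the original proof and the nearest-neighbour proof use $mp$ hyperplanes. A refinement gives the exact worst-case number, $\min\{2m,2p,m+p-1\}$.

*Keywords:* Classification; Max–min separability; Piecewise linear functions; Number of hyperplanes

## 1. Introduction

Many methods of supervised classification look for a function that is negative on one finite training set $A$ and positive on another, $B$. An affine function suffices when the convex hulls of the sets are disjoint (see [1]). A maximum of affine functions suffices when $\operatorname{co}A$ does not meet $B$ (see [2]).

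In the paper [3], Bagirov showed that a max–min of affine functions suffices whenever $A\cap B=\emptyset$. This is the main theorem of that paper (its Corollary 1). The proof applies the separation theorem once for each pair $(a,b)\in A\times B$ and arranges the resulting hyperplanes in groups. A further proposition rescales them to unit margins.

The shortest proofs known to us use either the nearest-neighbour rule or small polyhedra around the points. We regard both as folklore. Classifiers built on these two ideas appear in refs. [4] and [5], respectively.

In this article we choose one linear function, after which the separator is just a distance on the real line. The ingredients are classical. Baum [6] enclosed the points of one class between pairs of parallel hyperplanes, for threshold networks and points in general position. Projection onto a line is a standard device for neural networks (see [7]), and so is the choice of a generic direction of the form $(t,t^2,\dots,t^n)$. Our contribution is only their combination, in which one choice of a large $t$ provides both the direction and the margin.

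Section 2 recalls the definition and the known short proofs. The theorem is proved in section 3. Section 4, which is not needed for that proof, deals with the number of hyperplanes. Section 5 states what has and has not been simplified.

## 2. Preliminaries

### 2.1 *Max–min functions*

Throughout, $A$ and $B$ are nonempty finite subsets of $\mathbb{R}^n$ with $|A|=m$ and $|B|=p$. A hyperplane is identified with an affine function $h_j(z)=\langle x^j,z\rangle-y_j$. Hyperplanes $h_1,\dots,h_l$ and a partition of $\{1,\dots,l\}$ into nonempty groups $J_1,\dots,J_r$ determine the *max–min function*

$$\varphi(z)=\max_{1\le i\le r}\ \min_{j\in J_i}h_j(z).$$

DEFINITION 1 (see [3]) *We call $A$ and $B$ max–min separable if some max–min function is negative on $A$ and positive on $B$.*

We say that $\varphi$ has *unit margins* if $\varphi\le-1$ on $A$ and $\varphi\ge1$ on $B$.

### 2.2 *Known short proofs*

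Let $A\cap B=\emptyset$. The nearest-neighbour proof uses

$$\max_{b\in B}\min_{a\in A}\left\{\|z-a\|^2-\|z-b\|^2\right\}. \tag{1}$$

Each expression in braces is affine, because the quadratic terms cancel. The function equals $\operatorname{dist}^2(z,A)-\operatorname{dist}^2(z,B)$, so it has the required signs.

The other proof places a cube around each point of $B$. It uses

$$\max_{b\in B}\ \min_{1\le k\le n,\ \sigma=\pm1}\left\{\varepsilon+\sigma(z_k-b_k)\right\},\qquad 0<\varepsilon<\min_{a\in A,\,b\in B}\|a-b\|_\infty . \tag{2}$$

## 3. Max–min separability

THEOREM 1 *The sets $A$ and $B$ are max–min separable exactly when $A\cap B=\emptyset$. In that case, $p$ groups of two hyperplanes, all parallel, separate them with unit margins.*

*Proof* Necessity: A function cannot be both negative and positive at a common point.

Sufficiency: Put $L(z)=z_1t+z_2t^2+\dots+z_nt^n$. For each of the finitely many pairs $(a,b)\in A\times B$, the expression $L(a-b)$ is a nonconstant polynomial in $t$. Hence we can fix $t$ so large that

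$$|L(a-b)|\ge2\quad\text{for all } a\in A,\ b\in B. \tag{3}$$

Then the function

$$\varphi(z)=\max_{b\in B}\min\{1+L(z-b),\ 1-L(z-b)\}=1-\min_{b\in B}|L(z-b)| \tag{4}$$

equals $1$ on $B$ and is at most $-1$ on $A$. ■

*Remark 1* The error function of ref. [3] can be written as

$$\frac1m\sum_{a\in A}\max\{0,1+\varphi(a)\}+\frac1p\sum_{b\in B}\max\{0,1-\varphi(b)\}.$$

It vanishes for the function (4), so the rescaling step (Proposition 1 of [3]) is not needed to reach zero error.

Table 1 compares the four constructions.

Table 1. Size of the separators (directions are upper bounds, counted up to sign).

| Proof | Directions | Group size | Hyperplanes |
|---|---|---|---|
| Ref. [3] | $mp$ | $m$ | $mp$ |
| Nearest neighbour (1) | $mp$ | $m$ | $mp$ |
| Cubes (2) | $n$ | $2n$ | $2np$ |
| Theorem 1 | $1$ | $2$ | $2p$ |

## 4. Number of hyperplanes

In this section, we show that none of the bounds in ref. [3] is lost. First we merge adjacent slabs in (4). Counting class changes along a projection is also done in ref. [8], where the resulting bound on the number of hyperplanes is a product of two such counts. Alternating points on a line are the usual extremal example for threshold networks (compare [6,7]).

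PROPOSITION 1 *Let $N=\min\{2m,2p,m+p-1\}$.*

(i) *If $A\cap B=\emptyset$, then at most $N$ parallel hyperplanes separate $A$ and $B$ with unit margins.*

(ii) *For all $n,m,p\ge1$, there are disjoint sets $A$ and $B$ that cannot be max–min separated with fewer than $N$ hyperplanes.*

*Proof* (i) Take $L$ satisfying (3) and list $L(A)\cup L(B)$ in increasing order. Call two consecutive entries a *change* if one lies in $L(A)$ and the other in $L(B)$. The list has at most $m+p$ entries, and each entry belongs to at most two changes. So there are at most $N$ changes.

Consider a maximal run of entries from $L(B)$, with first entry $s$ and last entry $s'$. Form a group containing

- $1+L(z)-s$, if some entry precedes the run;
- $1+s'-L(z)$, if some entry follows the run.

The group is nonempty because $A\ne\emptyset$. Over all runs, we use one hyperplane per change.

If $b\in B$, then every function in the group whose run contains $L(b)$ is at least $1$ at $b$. If $a\in A$, then for each run (3) gives $L(a)\le s-2$ or $L(a)\ge s'+2$. The corresponding function belongs to the group and is at most $-1$ at $a$. Thus the max–min function has unit margins.

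(ii) Place all the points on a line. If $m=p$, alternate the classes. Otherwise, alternate them starting with the larger class, and put its remaining points at the end. In both cases, there are $N$ pairs of neighbours $a\in A$, $b\in B$.

Suppose that $\varphi(a)<0<\varphi(b)$ for such a pair. Some group has all its functions positive at $b$, and one of these functions is negative at $a$. This function has exactly one zero on the line, and that zero lies strictly between $a$ and $b$. Hence different pairs require different hyperplanes. ■

As $N\le m+p-1\le mp$, this bound is never worse than the one given by the proof of Corollary 1 in ref. [3].

*Remark 2* For $m>p$, the same example shows that the shape of (4) cannot be reduced. The set on which a whole group is positive is convex and misses $A$, so it contains at most one point of $B$. Thus $p$ groups are needed. Each point of $B$ lies between two points of $A$, so its group needs at least two functions.

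Ref. [3] also has a bound for clustered data (its Proposition 4). For $q=d=1$, this bound is the strict separation theorem for polytopes, so a convexity argument is needed here. For completeness, we give Bagirov's construction together with the standard nearest-point argument.

PROPOSITION 2 (see [3]) *Let $A=A_1\cup\dots\cup A_q$ and $B=B_1\cup\dots\cup B_d$, where the parts are nonempty and $\operatorname{co}A_i\cap\operatorname{co}B_j=\emptyset$ for all $i,j$. Then $qd$ hyperplanes separate $A$ and $B$ with unit margins.*

*Proof* Fix $i,j$, and let $v\neq0$ be the shortest vector of the compact convex set $\operatorname{co}B_j-\operatorname{co}A_i$. For $w$ in this set and $0<\lambda\le1$, we have $\|v+\lambda(w-v)\|^2\ge\|v\|^2$. Expanding, dividing by $\lambda$ and letting $\lambda\to0$ gives $\langle v,w\rangle\ge\|v\|^2$. Therefore

$$h_{ij}(z)=1+\frac{2}{\|v\|^2}\Big(\langle v,z\rangle-\min_{b\in B_j}\langle v,b\rangle\Big)$$

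is at least $1$ on $B_j$ and at most $-1$ on $A_i$. It follows that $\min_ih_{ij}$ is at least $1$ on $B_j$ and at most $-1$ on all of $A$. So $\max_j\min_ih_{ij}$ has unit margins. ■

Taking single points for the sets $B_j$ gives Proposition 3 of ref. [3].

## 5. Conclusions

The max–min separation theorem, with unit margins, follows from the choice (3) and the formula (4). Compared with ref. [3], the proof removes the separation theorem, the decomposition into convex pieces, the reindexing and the rescaling.

For bare existence, the folklore proofs (1) and (2) also take only a few lines, and we do not claim to improve on their length. The simplification relative to them is in the construction: one linear function replaces a hyperplane for every pair of points, or a cube for every point. In the worst case, neither its number of directions, its number of groups nor its group size can be lowered.

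The coefficients of $L$ may be large, and the slabs in (4) are unbounded for $n\ge2$. The function (4) is therefore a certificate of separability rather than a rule for classifying new data.
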